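# Graduated Assignment Follows the Hungarian Chain: An Elementary Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the convergence of graduated assignment for graph matching. Tian, Yan, Zhang, Zhang, Yang and Zha proved that, under two gap assumptions, its continuous iterates approach a chain of permutations generated by the Hungarian method. Their argument passes through seven lemmas, three of them imported from the statistical physics of the assignment problem. We prove the theorem under the same assumptions with one short lemma and an induction on one inequality. The large off-diagonal entries of a SoftMax matrix cannot form a cycle, so the matrix is nearly triangular, and a nearly triangular doubly stochastic matrix is nearly the identity. The proof uses no entropy, no duality and no Birkhoff–von Neumann decomposition. It also gives an exponentially small error bound and tolerates inexact normalization.

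## 1 Introduction and Problem Formulation

Graph matching asks for a correspondence between the nodes of two graphs under which nodes and edges agree as well as possible. Let both graphs have $n\ge2$ nodes, and put $N=n^2$. We identify $n\times n$ matrices with vectors in $\mathbb R^N$ and write $\mathcal P$ for the set of permutation matrices. Given a symmetric $N\times N$ affinity matrix $\mathbf M$ with entries in $[0,\alpha]$, the problem is

$$\max_{\mathbf p\in\mathcal P}\ \mathbf p^\top\mathbf M\mathbf p. \tag{1}$$

Iterative solvers replace (1) by a succession of linear problems, each with a score vector $\mathbf c$. The Hungarian method returns a permutation $H_d(\mathbf c)$ maximizing $\mathbf p^\top\mathbf c$. Its continuous counterpart at temperature $T>0$ returns the doubly stochastic matrix $\mathbf s=\mathrm{SoftMax}_T(\mathbf c)$ of the form

$$s_{ia}=u_i\,v_a\,e^{c_{ia}/T},\qquad u_i,v_a>0. \tag{2}$$

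By Sinkhorn's theorem [3], there is exactly one such matrix, and it is the limit of alternately normalizing the rows and columns of $(e^{c_{ia}/T})$. We need this fact only to know that the algorithm is well defined.

The main theorem of Tian et al. [1, Theorem 3] says that the continuous iteration eventually follows the discrete one. We derive it directly from (2).

## 2 Algorithms and Theories

Assumptions, theorems and corollaries are numbered to correspond with [1]. We begin in the discrete domain, where *Gradient Assignment* (GA) is the iteration $\mathbf p_{k+1}=H_d(\mathbf M\mathbf p_k)$. Say that $\mathbf p\in\mathcal P$ **wins by $\Delta$ at** $\mathbf x$ if

$$(\mathbf p-\mathbf q)^\top\mathbf M\mathbf x\ge\Delta\quad\text{for all }\mathbf q\in\mathcal P\setminus\{\mathbf p\}.$$

**Assumption 1** ($\Delta_{\min}$). *The minimum $\Delta_{\min}$ of $|(\mathbf r-\mathbf q)^\top\mathbf M\mathbf p|$, over $\mathbf p,\mathbf q,\mathbf r\in\mathcal P$ with $\mathbf q\ne\mathbf r$, is positive.*

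In particular, $H_d(\mathbf M\mathbf p)$ wins by $\Delta_{\min}$ at $\mathbf p$ for every $\mathbf p\in\mathcal P$. The next two results are needed only for the corollaries. Their proofs are essentially those of [1].

**Theorem 1.** *Under Assumption 1, a GA chain satisfies $\mathbf p_{k+2}=\mathbf p_k$ for all large $k$.*

*Proof:* The scores $E_k=\mathbf p_{k+1}^\top\mathbf M\mathbf p_k$ are bounded. By symmetry, $E_{k+1}-E_k=(\mathbf p_{k+2}-\mathbf p_k)^\top\mathbf M\mathbf p_{k+1}$. This is $0$ if $\mathbf p_{k+2}=\mathbf p_k$ and at least $\Delta_{\min}$ otherwise, so the second case occurs only finitely often. □

**Theorem 2.** *If in addition $\mathbf M$ is positive semidefinite, a GA chain is eventually constant.*

*Proof:* If it alternated between $\mathbf p\neq\mathbf q$, then $(\mathbf q-\mathbf p)^\top\mathbf M\mathbf p$ and $(\mathbf p-\mathbf q)^\top\mathbf M\mathbf q$ would both be positive. Their sum is $-(\mathbf p-\mathbf q)^\top\mathbf M(\mathbf p-\mathbf q)\le0$. □

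In the continuous domain, *Graduated Assignment* (GAGM) [2] starts from some $\mathbf s_0$ and uses temperatures $T_k$ decreasing to $0$. Its solution chain and the induced discrete chain are

$$\mathbf s_{k+1}=\mathrm{SoftMax}_{T_k}(\mathbf M\mathbf s_k),\qquad \mathbf p_{k+1}=H_d(\mathbf M\mathbf s_k). \tag{3}$$

**Assumption 2** ($\mathbf s_j,T_j,\Delta$). *For some index $j$ and some $\Delta>0$, the permutation $\mathbf p_{j+1}$ wins by $\Delta$ at $\mathbf s_j$, and*

$$\Delta\le\Delta_{\min}-2\,\frac{T_j}{\Delta}\,\alpha nN^2\log N. \tag{4}$$

These are conditions (7) and (9) of [1]. The remaining condition there, (8), follows from (9).

**Theorem 3.** *Under Assumptions 1 and 2, the chains (3) satisfy, for every $k\ge j$,*

$$\mathbf p_{k+2}=H_d(\mathbf M\mathbf p_{k+1})\qquad\text{and}\qquad\|\mathbf s_{k+1}-\mathbf p_{k+1}\|_1\le n^3e^{-\Delta/(nT_k)}. \tag{5}$$

*Thus $\mathbf p_{j+1},\mathbf p_{j+2},\dots$ is a GA chain, and $\mathbf s_k-\mathbf p_k\to\mathbf 0$.*

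Here $\|\cdot\|_1$ is the sum of the absolute values of the entries.

**Corollary 1.** *Under Assumptions 1 and 2, each of the GAGM sequences $(\mathbf s_{2k})$ and $(\mathbf s_{2k+1})$ converges to a permutation matrix.*

*Soft Constrained Graduated Assignment* (SCGA) [1] removes this oscillation by working in rounds. For a fixed $\lambda>0$, round $t=0,1,\dots$ runs (3) with the matrix $\mathbf M+t\lambda\mathbf I$. If the chain settles into a cycle of two distinct points, the next round starts from a stored iterate. As in the analysis of [1], we read the numerical tests as detecting the limiting behavior of the chain, and we disregard the finite tolerance and the iteration cap.

**Corollary 2.** *If Assumptions 1 and 2 hold in each round, for that round's matrix and chain, then SCGA has a last round, in which it converges to a single permutation matrix.*

The dependence of the assumptions on the round is implicit in [1], and Remark 1 explains why we state it. Theorem 3 and both corollaries are proved in the appendix.

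## 3 Related Work

Gold and Rangarajan [2] introduced graduated assignment, and Rangarajan, Yuille and Mjolsness [4] studied its convergence under a definiteness condition. Tian et al. [1] treated general affinities. The convergence statements above are theirs, as is the idea of passing a score gap from one iteration to the next. Their proof, the only earlier one of Theorem 3 that we know, takes its comparison between SoftMax and the Hungarian method from Kosowsky and Yuille [5]. Yan et al. [6] later extended the discrete results to hypergraphs, and Shen and Zhu [7] survey recent regularized matching methods. The score argument in Theorem 1 is familiar from the period-two theorem of Goles and Olivos [8].

For a single linear program, Cominetti and San Martín [9] proved that the entropy-penalized solution converges exponentially fast, and Weed [10] made the rate explicit. The estimate in our Lemma 1 is therefore not new: at low temperature, [10, Corollary 1] gives the same exponent with prefactor $2en^2$. That proof combines entropy inequalities with a decomposition into vertices of the polytope.

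The cancellation of scaling factors along a permutation is also known. Sharify, Gaubert and Grigori [11, §3.3] combine it with the Birkhoff–von Neumann theorem to locate the support of a limit matrix, and theirs is the argument closest to ours. Bernton, Ghosal and Nutz [12] develop the same identity under the name of cyclical invariance. We pair it instead with a quantitative form of the folklore fact that a triangular doubly stochastic matrix is the identity.

## 4 Comparison and Discussion

**The Single Step:** Lemmas 3 and 4 of [1], quoted there without proof, bound the score lost by SoftMax and its distance from the best permutation. The standard derivation (see [10, §2]) has three ingredients: the description of SoftMax as an entropy-penalized optimum, a bound on the entropy, and the Birkhoff–von Neumann theorem. Our Lemma 1 needs none of them. It obtains the distance from the product form (2) and the row and column sums, without estimating the score of the SoftMax matrix.

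**The Chain:** Lemmas 5–8 of [1] compare continuous and discrete scores, identify the next permutation by contradiction, recover the gap, and recheck the assumption at the new temperature. We start from the *discrete* successor and test it at the *continuous* iterate. The single inequality (7) then identifies the next permutation and renews the gap at once.

**Conclusion:** Theorem 3 has a short self-contained proof under its original hypotheses. The error bound, which is linear in $T_k$ in [1], becomes exponentially small in $1/T_k$. Since optimality of SoftMax is never used, the argument also applies when the normalization is stopped early (Remark 2).

## Appendix: Proof Details of Theorem 3

**Lemma 1.** *If $\mathbf p$ wins by $\Delta>0$ at $\mathbf x$, then $\mathbf s=\mathrm{SoftMax}_T(\mathbf M\mathbf x)$ satisfies $\|\mathbf s-\mathbf p\|_1\le n^3\theta$, where $\theta=e^{-\Delta/(nT)}$.*

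*Proof:* Relabel the columns so that $\mathbf p$ is the identity. Draw an arc $i\to a$ whenever $i\ne a$ and $s_{ia}>\theta$. Suppose these arcs contain a directed cycle $C$, and let $\mathbf q$ be the permutation that follows $C$ and fixes all other nodes. Then

$$\theta^n<\prod_{(i\to a)\in C}\frac{s_{ia}}{s_{ii}}=e^{(\mathbf q-\mathbf p)^\top\mathbf M\mathbf x/T}\le e^{-\Delta/T}=\theta^n,$$

which is impossible. The first inequality holds because there are at most $n$ factors, each exceeds $\theta$, and $\theta<1$. The product equals the exponential because the factors $u_i,v_a$ of (2) cancel around $C$.

As there is no cycle, we can renumber rows and columns together so that every arc goes from a smaller index to a larger one. Then $s_{ia}\le\theta$ whenever $a<i$. All rows and columns sum to $1$, so $\sum_{i,a}(a-i)s_{ia}=0$, and therefore

$$\|\mathbf s-\mathbf p\|_1=2\sum_{a\ne i}s_{ia}\le2\sum_{i,a}|a-i|\,s_{ia}=4\sum_{a<i}(i-a)\,s_{ia}\le4\theta\,\frac{n^3-n}{6}\le n^3\theta. \tag{6}$$

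□

**Proof of Theorem 3:** We show by induction on $k\ge j$ that $\mathbf p_{k+1}$ wins by $\Delta$ at $\mathbf s_k$, obtaining (5) along the way. The case $k=j$ is Assumption 2. Given the claim for $k$, Lemma 1 and the bound $e^{-y}\le1/y$ for $y>0$ yield

$$\|\mathbf s_{k+1}-\mathbf p_{k+1}\|_1\le n^3e^{-\Delta/(nT_k)}\le N^2\,T_j/\Delta .$$

Let $\mathbf r=H_d(\mathbf M\mathbf p_{k+1})$, which wins by $\Delta_{\min}$ at $\mathbf p_{k+1}$. For any permutation $\mathbf q\ne\mathbf r$, the entries of $(\mathbf r-\mathbf q)^\top\mathbf M$ lie in $[-\alpha n,\alpha n]$. Hence, by (4) and $2\log N\ge1$,

$$(\mathbf r-\mathbf q)^\top\mathbf M\mathbf s_{k+1}\ \ge\ \Delta_{\min}-\alpha n\,N^2\,T_j/\Delta\ \ge\ \Delta. \tag{7}$$

So $\mathbf r$ wins by $\Delta$ at $\mathbf s_{k+1}$. This gives both $\mathbf p_{k+2}=\mathbf r$ and the claim for $k+1$. □

**Proof of Corollaries 1 and 2:** By Theorem 3, $\mathbf s_k-\mathbf p_k\to\mathbf 0$ and $(\mathbf p_k)_{k>j}$ is a GA chain. Theorem 1 then gives Corollary 1.

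Consequently each round of SCGA converges either to one permutation or to a cycle of two. The eigenvalues of the original $\mathbf M$ are at least $-\alpha N$, so $\mathbf M+t\lambda\mathbf I$ is positive semidefinite once $t\ge\alpha N/\lambda$. Theorem 2 excludes a two-cycle in such a round. SCGA therefore ends by round $\lceil\alpha N/\lambda\rceil$, converging to one permutation. □

**Remark 1** (The role of the assumptions). Take $n=2$ and $\mathbf M=\mathbf J-\mathbf I$, where $\mathbf J$ is the $4\times4$ all-ones matrix. Assumption 1 holds with $\Delta_{\min}=2$. The chain started at the uniform matrix stays there, so Assumption 2 cannot be dropped from Theorem 3.

If instead $\mathbf s_0$ is a permutation and $T_0$ is small, Assumption 2 holds with $j=0$ and $\Delta=1$, and the limit alternates between the two permutations. With $\lambda=1$, the next round of SCGA uses $\mathbf J$ and produces only the uniform matrix. Thus Corollary 2 can fail if the assumptions are imposed on the first round alone.

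**Remark 2** (Inexact normalization). Suppose $\mathbf s$ has the form (2) and unit row sums, while its column sums $\kappa_a$ satisfy only $\sum_a|\kappa_a-1|\le\delta$. The cycle argument is unchanged, and

$$\sum_{i,a}(a-i)s_{ia}=\sum_a\Big(a-\frac{n+1}{2}\Big)(\kappa_a-1)\le\frac{n\delta}{2}.$$

So (6) becomes $\|\mathbf s-\mathbf p\|_1\le n^3\theta+n\delta$. If each $\mathbf s_{k+1}$ with $k\ge j$ is computed with column error $\delta_k\le n^3T_k/\Delta$, the term subtracted in (7) at most doubles. Condition (4) allows this, since $\log N\ge\log4>1$. Theorem 3, with $n\delta_k$ added to the error bound, and both corollaries therefore remain valid.
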